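\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\rem}{\par\smallskip\noindent\textbf{Remark:} }
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\GAP}{GAP}

\title{Achieving Asymptotically Optimal Utility for Privacy-Preserving Federated Learning via Data Sampling and Parameter Distortion}
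\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning a client keeps its data local, but the parameter it uploads still carries information about that data. Zhang, Chen and Yang bounded the utility lost in protecting the upload by a variance-reduction term plus an unspecified multiple of a total variation distance. We replace the second term by an explicit function of the privacy budget, and prove that this function is optimal. For $n$ records with bounded gradients in dimension $d$, and Jensen--Shannon leakage at most $\tau$ under every prior, the least normalized error has order $\min\{1,\,d/(n^2\tau),\,1/(n\tau^2)\}$. When the budget and the error tend to zero we obtain the exact leading constant, uniformly in $n$ and $d$. The lower bound covers all mechanisms, including biased and non-additive ones. The optimum changes form at $d\tau/n=\sqrt{8/27}\,\ln 2$. Below this value it is attained by Gaussian distortion, and above it by a combination of distortion and sampling. As a consequence, we find the smallest leakage at which a client loses no utility relative to mini-batch training.
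\end{abstract}

\noindent\textbf{Keywords:} federated learning, privacy, utility, trade-off, minimax lower bound

\section{Introduction}

Federated learning (FL) lets several data owners train one model while their records stay where they were collected \cite{mcmahan}. In \emph{horizontal} FL (HFL), each client improves the current model on its own data and a server averages the results. Withholding the records does not hide them, since training examples can be reconstructed from gradients \cite{zhu,geiping}. Clients therefore randomize their uploads, and they pay for this in accuracy.

The no free lunch theorem \cite{nfl} measures the \emph{privacy leakage} $\epsilon_p$ by the Jensen--Shannon distance between the attacker's prior and averaged posterior. It bounds from below a weighted sum of $\epsilon_p$ and the \emph{utility loss} $\epsilon_u$. Zhang, Chen and Yang \cite{source} studied the opposite direction: when can a client meet a privacy requirement and lose no utility? Their main result, Theorem~5.1 of \cite{source}, is
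\begin{equation}\label{eq:source}
\epsilon_u\le-\E\big(\Var[\wt W_t\mid W_{t-1}]\big)+C_6\cdot\TV(P_t,\wt P_t).
\end{equation}
Here $W_t\sim P_t$ is the unprotected parameter and $\wt W_t\sim\wt P_t$ is the protected one. The first term is a gain from variance reduction, and the second is the price of protection.

This bound leaves the price undetermined. The constant $C_6$ is unspecified, and the total variation distance says little about privacy. Given the data, a mini-batch update takes finitely many values, so arbitrarily faint Gaussian noise already gives $\TV=1$. The optimal trade-off in Theorem~5.14 of \cite{source} is conditional on two equalities between problem-dependent constants. Moreover, \eqref{eq:source} needs a correction: its proof concerns the conditional mean of the upload, from which the protecting noise has been averaged out (see Section~\ref{sec:upper}).

We determine the price of protection for the parameter that is actually uploaded.

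\subsection{Our Contribution}

Let a client hold $n$ records whose gradients lie in $\R^d$ and have norm at most $G$. Let $\eta$ be the learning rate and $\tau$ the privacy budget. Define
\begin{equation}\label{eq:phi}
A=\sqrt{\frac{128}{27}}\,\frac{n^2\tau}{d},\qquad
B=\frac{2n\tau^2}{\ln2},\qquad
\Phi=\Phi(n,d,\tau)=
\begin{cases}
1/A,&A\ge2B,\\[2pt]
4B/(A^2+4B^2),&A<2B.
\end{cases}
\end{equation}
\begin{itemize}
\item We give a mechanism with leakage at most $\tau$ under every prior and with
\[
\epsilon_u\le-\Var[W_t\mid W_{t-1}]+(1+O(\tau))\,\eta^2G^2\,\Phi
\]
(Theorem~\ref{thm:upper}). We assume bounded gradients, and nothing about the size of the parameters or their distance from the optimum.
\item We prove that no mechanism improves the second term by more than a factor $1+o(1)$ as $\tau,\Phi\to0$, uniformly in $n$ and $d$. For every $\tau\le0.8$, the optimal second term has order $\eta^2G^2\min\{1,\Phi\}$ (Theorem~\ref{thm:lower}). The largest possible leakage is $\sqrt{\ln2}\approx0.83$.
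\item We answer the question of \cite{source} with a sharp threshold: a closed formula for the least leakage that is compatible with zero utility loss (Corollary~\ref{cor:free}).
\item We also prove the corrected form of \eqref{eq:source} with its best constant (Proposition~\ref{prop:tv}).
\end{itemize}

\section{Related Work}

\paragraph{Bayesian Privacy in Federated Learning}
The leakage we use comes from \cite{nfl}, and \cite{trading} extends the lower bound of that paper to include efficiency. Upper bounds on the leakage in terms of total variation appear in \cite[Lemma~5.5]{source} and in \cite{meta}. Their right-hand sides are never smaller than the leakage of the unprotected parameter. The adaptive distortion method of \cite{principled} works with other, attack-specific scores. We know of no earlier result that identifies the optimal error as a function of $n$, $d$ and the Jensen--Shannon budget, even up to constant factors.

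\paragraph{Sampling Noise and Injected Noise}
The idea of paying for distortion with reduced variance is central to \cite{source}. In differential privacy, D\"ormann et al.\ \cite{dormann} and R\"ais\"a et al.\ \cite{raisa} showed the benefit of exchanging sampling noise for Gaussian noise through large batches. Our mechanism makes the same exchange when $A\ge2B$. When $A<2B$ it keeps a sampled component.

\paragraph{Optimal Mechanisms for Mean Estimation}
Barber and Duchi \cite{barber} studied minimax rates under several privacy notions, including divergence-based ones. Under local differential privacy, exactly optimal unbiased mechanisms are known on the sphere \cite{asi} and, for strong privacy, on an interval \cite{park}. Under central differential privacy, Gaussian noise is asymptotically optimal in high dimension among additive mechanisms when the privacy requirement is strong \cite{wei}; see also \cite{dong}. These sharp results concern other privacy notions and restrict the class of mechanisms.

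\paragraph{Lower Bound Techniques}
Our proof follows the plan of fingerprinting and score attacks \cite{buv,dssuv,cai}: an accurate output must correlate with the records, and privacy limits that correlation. We use the integration by parts behind the van Trees inequality \cite{gill}, the control of selection bias by entropy \cite{russo}, and Gaussian linearization of quadratic forms \cite{hsu}. We also use a projection onto a polyhedron that is familiar from the dual of the lasso \cite{tibshirani}. What we add is a prior that charges weak and strong correlations to a single budget (Lemma~\ref{lem:unit}), and a leave-one-out use of the projection which shows that their contributions add in squares (Lemma~\ref{lem:limit}).

\section{Preliminaries}

There are $K$ clients and one server, and $W^*\in\R^d$ minimizes the federated loss. We fix one client and one round $t$, and omit the client index. Except in Proposition~\ref{prop:tv}, the data and the broadcast parameter $W_{t-1}$ are held fixed when utility is evaluated. Our upper bound can then be averaged over $W_{t-1}$, clients and rounds. For a random vector, $\Var$ denotes the trace of the covariance matrix.

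The client's dataset is divided into $n$ \emph{units} of equal size, each of which is to be protected. A unit may be one record. Taking $n=1$ protects the dataset as a whole. Let $g_i$ be the average gradient of unit $i$ at $W_{t-1}$.

\begin{assumption}\label{as:grad}
We have $\|g_i\|\le G$ for all $i$. The unprotected update $W_t$ has finite variance and satisfies $\E W_t=W_{t-1}-\frac{\eta}{n}\sum_i g_i$.
\end{assumption}

This assumption is in force throughout. We write $x_i=g_i/G$, which lies in the unit ball $\Ball\subset\R^d$, and
\[
\bar x=\frac1n\sum_{i=1}^nx_i,\qquad V=\Var[W_t\mid W_{t-1}].
\]

\begin{definition}[Protection Mechanism]
A mechanism is a Markov kernel from $(x_1,\dots,x_n)\in\Ball^n$ to an output $Y\in\R^d$. The client uploads $\wt W_t=W_{t-1}-\eta GY$.
\end{definition}

\begin{definition}[Utility Loss]
With $\GAP(W)=\E\|W-W^*\|^2$, the utility loss is
\[
\epsilon_u=\GAP(\wt W_t)-\GAP(W_t).
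\]
\end{definition}
\rem This is the sign used in the proof of \eqref{eq:source}. Definition~3.2 of \cite{source} prints the opposite sign.

\medskip
To define leakage, fix a unit $i$ and the values of all other units. Let $Q_x$ be the law of $Y$ when $x_i=x$. Let $\pi$ be a finitely supported prior for $x_i$, and let $\pi(\cdot\mid y)$ be the Bayes posterior. If the true value is $x$, the attacker's averaged belief is
\[
\wt F_x=\int\pi(\cdot\mid y)\,Q_x(dy).
\]

\begin{definition}[Privacy Leakage]\label{def:leak}
The leakage of a mechanism is
\[
\epsilon_p=\sup\sqrt{\JS(\wt F_x\,\|\,\pi)},
\]
where $\JS$ is the Jensen--Shannon divergence in nats. The supremum is over $i$, the values of the other units, the prior $\pi$, and $x$ in the support of $\pi$.
\end{definition}
\rem The quantity under the supremum is the Bayesian privacy leakage of \cite{nfl,meta}, which is also the one used in the appendix of \cite{source}. In \cite{source} the attacker's prior and posterior enter through problem-dependent constants. We take the posterior to be the true one for the mechanism in use, and we require the budget to hold for every prior. Thus our upper bound applies to each fixed prior, while our lower bound applies to mechanisms that protect against all priors.

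\rem A prior on raw data gives the same divergence as the prior it induces on $x_i$; see Appendix~\ref{app:basic}.

\section{Privacy-Preserving FL Framework}

\subsection{Threat Model}
The server is semi-honest. It follows the protocol, observes $\wt W_t$, and tries to infer one unit of the client's data. It knows:
\begin{itemize}
\item the model, $W_{t-1}$, $\eta$ and $G$;
\item the mechanism, but not its random choices;
\item all the other units of the client.
\end{itemize}
As in \cite{source}, the budget applies to each round separately.

\subsection{Protection Mechanism}\label{sec:mech}
Our mechanism has a noise precision $s>0$ and a sampling probability $a\in[0,1]$.

\paragraph{Step 1: Data Sampling}
The client forms a set $\mathcal S$ by including each unit independently with probability $a$.

\paragraph{Step 2: Parameter Distortion}
The client computes the sum over \emph{all} units and adds $Z/\sqrt s$, where $Z$ is a standard Gaussian vector in $\R^d$.

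\paragraph{Step 3: Combination}
The two resulting estimates of $\bar x$ are averaged with weights $n^2s/d$ and $na$:
\begin{equation}\label{eq:mech}
Y=\frac{\frac{ns}{d}\Big(\sum_{i=1}^nx_i+Z/\sqrt s\Big)+\sum_{i\in\mathcal S}x_i}{n^2s/d+na}.
\end{equation}

\section{Theoretical Analysis}

This section states the upper bound, the matching lower bound, and the threshold for zero utility loss. All three are governed by one optimization problem:
\begin{equation}\label{eq:program}
\frac1\Phi=\max\Big\{\frac{n^2s}{d}+na\;:\;s,a\ge0,\ \Lambda(s,a)\le\tau^2\Big\},
\qquad
\Lambda(s,a)=\frac{27}{128}s^2+\frac{\ln2}{2}a.
\end{equation}
To see that this agrees with \eqref{eq:phi}, put $s=\sqrt{128/27}\,\tau y$ with $y\in[0,1]$ and make the constraint tight. The objective becomes $Ay+B(1-y^2)$, so the maximizer is
\begin{equation}\label{eq:opt}
s_*=\sqrt{\frac{128}{27}}\,\tau\min\Big\{1,\frac{A}{2B}\Big\},\qquad
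a_*=\frac{2}{\ln2}\Big(\tau^2-\frac{27}{128}s_*^2\Big).
\end{equation}
In particular, $\max\{A,B\}\le1/\Phi\le A+B$.

\subsection{Upper Bound for Utility Loss}\label{sec:upper}

The following theorem bounds the utility loss in terms of the privacy budget. The proofs for this subsection are in Appendix~\ref{app:upper}.

\begin{thm}[Upper Bound for Utility Loss]\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $n,d\ge1$ and $\tau\in(0,1]$, the mechanism \eqref{eq:mech} with $(s,a)=(s_*,a_*)/(1+C\tau)$ satisfies $\epsilon_p\le\tau$. For every dataset and every $W^*$, it also satisfies
\[
\epsilon_u\le-V+(1+C\tau)\,\eta^2G^2\,\Phi(n,d,\tau).
\]
\end{thm}
\rem The variance removed here is that of the unprotected update. The second term is $O(\eta^2G^2/(n\tau^2))$ in every dimension, and it decays like $n^{-2}$ for fixed $d$ and $\tau$. For the same mechanism, the second term of \eqref{eq:source} is the constant $C_6$.

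\medskip
The theorem follows from two lemmas. The first is the bias-variance decomposition.

\begin{lem}[Decomposition of Utility Loss]\label{lem:decomp}
Every mechanism with $\E\|Y\|^2<\infty$ satisfies
\[
\epsilon_u=-V+\eta^2G^2\,\E\|Y-\bar x\|^2-2\eta G\,\ip{\E Y-\bar x}{\E W_t-W^*}.
\]
\end{lem}

The second shows that distortion and sampling contribute additively to the squared leakage.

\begin{lem}[Upper Bound for Privacy Leakage]\label{lem:leak}
There is an absolute constant $C\ge3$ such that the mechanism \eqref{eq:mech} satisfies $\epsilon_p^2\le\Lambda+C\Lambda^{3/2}$, where $\Lambda=\Lambda(s,a)$. The same bound holds after any further randomized processing of $Y$ that does not use the data.
\end{lem}
\rem In particular, the upload may be projected onto a fixed ball containing $W^*$. This keeps the privacy guarantee and cannot increase $\epsilon_u$.

\medskip
We now return to \eqref{eq:source}. For the uploaded parameter it is false under either sign convention. If no distortion is applied, then $\epsilon_u=0$ and $\TV=0$, whereas the right-hand side is negative whenever the mini-batch update has positive variance. The proof in \cite{source} replaces $\wt W_t$ by $\E[\wt W_t\mid W_{t-1}]$ and uses zero-mean distortion. The sharp form of that statement is elementary.

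\begin{prop}[Total Variation Bound]\label{prop:tv}
Let $W_{t-1}$ be random. Suppose that $\|W_t\|,\|\wt W_t\|\le C_3$ and $\E\wt W_t=\E W_t$. Then
\[
\GAP\big(\E[\wt W_t\mid W_{t-1}]\big)-\GAP(W_t)\le-\E\big(\Var[\wt W_t\mid W_{t-1}]\big)+C_3^2\,\TV(P_t,\wt P_t).
\]
Equality is attained for every value of the total variation distance.
\end{prop}
\rem The argument in \cite{source} gives the constant $2C_3^2$ plus bias terms, under the extra hypothesis that the bias is at most a multiple of $\TV$. Neither version describes a private upload, because the conditional mean no longer contains the added noise.

\subsection{Optimal Trade-off Between Utility Loss and Privacy Leakage}

The next theorem shows that $\Phi$ cannot be improved. Its proof is in Appendix~\ref{app:lower}.

\begin{thm}[Optimal Trade-off]\label{thm:lower}
Let $n,d\ge1$ and $0<\tau\le0.8$. For every mechanism with $\epsilon_p\le\tau$, there is a least-squares problem with $\|g_i\|=G$ for all $i$ on which the following hold.
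\begin{enumerate}
\item[(i)] For each $\gamma\in(0,1)$ there is $\tau_0>0$, depending only on $\gamma$, such that if $\tau\le\tau_0$ and $\Phi\le\tau_0$, then
\[
\epsilon_u\ge-V+(1-\gamma)\,\eta^2G^2\,\Phi.
\]
\item[(ii)] For an absolute constant $c>0$,
\[
\epsilon_u\ge-V+c\,\eta^2G^2\min\{1,\Phi\}.
\]
\end{enumerate}
\end{thm}
\rem The mechanism $Y=0$ leaks nothing and has $\E\|Y-\bar x\|^2\le1$. Hence the minimax value of $\E\|Y-\bar x\|^2$ under the budget $\tau$ has order $\min\{1,\Phi\}$, and equals $(1+o(1))\Phi$ as $\tau,\Phi\to0$. For $n=1$ we have $\Phi\ge1/4$, so protecting a whole dataset always costs a constant error.

\rem We have $a_*=0$ exactly when $d\tau/n\le\sqrt{8/27}\,\ln2\approx0.377$. Beyond this point both $s_*$ and $a_*$ are positive. At $A=B$, restricting \eqref{eq:program} to $s=0$ or to $a=0$ would increase $\Phi$ by the factor $5/4$.

\subsection{Privacy Budget for Achieving Zero Utility Loss}

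Suppose that the unprotected client samples each unit independently with probability $p$, as in \cite{source}, and divides the sampled sum by $pn$. Then
\[
V=\eta^2\,\frac{1-p}{pn^2}\sum_{i=1}^n\|g_i\|^2.
\]
By Theorem~\ref{thm:upper}, no utility is lost on any dataset with $V\ge(1+C\tau)\eta^2G^2\Phi$. For gradients of norm $G$ this condition is asymptotically necessary as well. The proof is in Appendix~\ref{app:free}.

\begin{cor}[Threshold for Zero Utility Loss]\label{cor:free}
Consider the mechanisms that satisfy $\epsilon_u\le0$ on every problem with $\|g_i\|=G$ for all $i$. As $p\to0$ and $pn\to\infty$, uniformly in $d$, the infimum of their leakage is $(1+o(1))\tau_*$, where
\[
\tau_*^2=
\begin{cases}
\dfrac{27}{128}\Big(\dfrac{pd}{n}\Big)^2,&\dfrac{pd^2}{n^2}\le\dfrac{32\ln2}{27},\\[12pt]
\dfrac{\ln2}{2}\,p-\dfrac{8(\ln2)^2}{27}\Big(\dfrac nd\Big)^2,&\text{otherwise}.
\end{cases}
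\]
\end{cor}
\rem Sampling at rate $p$ is charged $p\ln2/2$ in \eqref{eq:program}. The threshold $\tau_*^2$ is of smaller order than this exactly when $d=o(n/\sqrt p)$. When $d\sqrt p/n\to\infty$, it is asymptotically equal to this charge.

\section{HFL Algorithm with Asymptotically Optimal Utility}

Algorithm~\ref{alg:main} places the mechanism in the training loop. Its parameters depend only on $n$, $d$ and the budget, so choosing them reveals nothing about the data. Each client evaluates all of its gradients once per round. The algorithm of \cite{source} needs the same gradients to choose its sampling probability.

\begin{algorithm}[ht]
\caption{\textsc{FLWithSamplingAndDistortion}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $W_0$, $\eta$, $G$, budgets $\tau_t^{(k)}$, and the constant $C$ of Lemma~\ref{lem:leak}.
\For{$t=1,2,\dots$}
  \For{each client $k\in[K]$}
    \State Compute $x_i=g_i/G$ at $W_{t-1}$ for every unit $i$.
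    \State With $\tau=\tau_t^{(k)}$, set $(s,a)\gets(s_*,a_*)/(1+C\tau)$ using \eqref{eq:opt}.
    \State Draw $Y$ according to \eqref{eq:mech} and upload $\wt W_t^{(k)}\gets W_{t-1}-\eta GY$.
  \EndFor
  \State The server averages the uploads, weighted by dataset size, and broadcasts the result.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Conclusion and Future Works}

We determined the price of Bayesian privacy in one round of HFL. Its order is now known for all budgets up to $0.8$, and its leading constant is known when the budget and the error are small. The exact constant outside that regime remains open, as do the optimum for a single known prior and the optimum under a joint budget for many rounds. The analysis also shows a limitation of the leakage measure: a budget $\tau$ permits a record to be exposed with probability of order $\tau^2$, and the optimal mechanism uses this allowance in high dimension. Applications that cannot accept such exposure should set $a=0$.

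\begin{thebibliography}{99}\small
\bibitem{asi} H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
\bibitem{barber} R. F. Barber and J. C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{cai} T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{dong} J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021.
\bibitem{dormann} F. D\"ormann, O. Frisk, L. N. Andersen, and C. F. Pedersen. Not all noise is accounted equally: How differentially private learning benefits from large sampling rates. arXiv:2110.06255.
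\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{geiping} J. Geiping, H. Bauermeister, H. Dr\"oge, and M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? NeurIPS, 2020.
\bibitem{gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{hsu} D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability} 17, 2012.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{park} H.-Y. Park, S.-M. Yoon, and S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.
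\bibitem{raisa} O. R\"ais\"a, J. J\"alk\"o, and A. Honkela. Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation. arXiv:2402.03990.
\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{tibshirani} R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. \emph{Annals of Statistics} 40, 2012.
\bibitem{wei} Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML, 2026. arXiv:2606.08681.
\bibitem{source} X. Zhang, K. Chen, and Q. Yang. Towards achieving near-optimal utility for privacy-preserving federated learning via data generation and parameter distortion. arXiv:2305.04288.
\bibitem{nfl} X. Zhang, H. Gu, L. Fan, K. Chen, and Q. Yang. No free lunch theorem for security and utility in federated learning. arXiv:2203.05816.
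\bibitem{trading} X. Zhang, Y. Kang, K. Chen, L. Fan, and Q. Yang. Trading off privacy, utility and efficiency in federated learning. arXiv:2209.00230.
\bibitem{meta} X. Zhang, Y. Kang, L. Fan, K. Chen, and Q. Yang. A meta-learning framework for tuning parameters of protection mechanisms in trustworthy federated learning. arXiv:2305.18400.
\bibitem{principled} X. Zhang, W. Li, Y. Li, W. Chen, S.-T. Xia, and Q. Yang. Theoretically principled federated learning for balancing privacy and utility. arXiv:2305.15148.
\bibitem{zhu} L. Zhu, Z. Liu, and S. Han. Deep leakage from gradients. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$n,\ d,\ \tau$ & Number of units, dimension, privacy budget\\
$x_i,\ \bar x,\ Y$ & Normalized gradient, its average, output of the mechanism\\
$V$ & Variance of the unprotected update\\
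$s,\ a$ & Noise precision and sampling probability\\
$\Lambda,\ \Phi$ & Privacy cost and optimal error in \eqref{eq:program}\\
$\pi,\ \wt F_x$ & Prior and averaged posterior\\
$H,\ H_2$ & Shannon entropy and binary entropy function, in nats\\
\bottomrule
\end{tabular}
\end{center}

\section{Basic Bounds for Privacy Leakage}\label{app:basic}

We use freely that $f$-divergences are jointly convex and do not increase under Markov kernels. We have
\[
\JS(F\|\pi)=\sum_{x'}\pi(x')f\Big(\frac{F(x')}{\pi(x')}\Big),\qquad
f(y)=\frac y2\ln\frac{2y}{1+y}+\frac12\ln\frac2{1+y}.
\]
Here $f(1)=0$, $f'(y)=\frac12\ln\frac{2y}{1+y}$ and $f''(y)=\frac1{2y(1+y)}$. Therefore $f\ge0$, $f'\le\frac{\ln2}2$, and
\begin{equation}\label{eq:taylor}
f(1+y)=\frac{y^2}8+O(|y|^3)\quad(|y|\le\tfrac12),\qquad
f(1-y)\ge\frac{y^2}8\quad(0\le y\le1).
\end{equation}
Since $y\ln(1+1/y)\le1$, we also have
\begin{equation}\label{eq:linear}
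2f(y)\ge y\ln2-1-\ln(1+y).
\end{equation}

Let $q_x$ be the density of $Q_x$ with respect to a measure dominating the finitely many laws under consideration. A subscript $\pi$ denotes the mixture over the prior. Then
\begin{equation}\label{eq:ratio}
\frac{\wt F_x(x')}{\pi(x')}=\int\frac{q_xq_{x'}}{q_\pi}.
\end{equation}
If the prior is placed on labels, each of which determines a point of $\Ball$, this ratio depends on a label only through its point. So the divergence is the same as for the induced prior on $\Ball$. This covers priors on raw data, and also lists of candidates with repetitions.

\begin{lem}\label{lem:tv}
Suppose that $\epsilon_p\le\tau$, and fix all units but one. For all $x,x'\in\Ball$ we have $\TV(Q_x,Q_{x'})\le2\sqrt\tau$. If $\tau\le0.8$, then also $\int\min\{q_x,q_{x'}\}\ge c_0:=200^{-2}$.
\end{lem}
\begin{proof}
We may assume $x\ne x'$. For the uniform prior on $\{x,x'\}$, Cauchy--Schwarz gives
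\[
\wt F_x(x)-\frac12=\frac14\int\frac{(q_x-q_{x'})^2}{q_x+q_{x'}}\ge\frac12\TV(Q_x,Q_{x'})^2.
\]
Pinsker's inequality gives $\JS\ge\frac12\TV^2$, so the left-hand side is at most $\sqrt2\,\tau$. This proves the first claim.

Next put mass $\alpha=1/200$ on $x$ and the rest on $x'$. Then
\[
\wt F_x(x')=\int\frac{(1-\alpha)q_xq_{x'}}{\alpha q_x+(1-\alpha)q_{x'}}\le\frac1\alpha\int\min\{q_x,q_{x'}\}.
\]
If the last integral were less than $\alpha^2$, we would have $\wt F_x(x)\ge1-\alpha$. Then $\JS(\wt F_x\|\pi)\ge\ln2-H_2(\alpha)>0.66>\tau^2$, a contradiction.
\end{proof}

\section{Analysis for Theorem~\ref{thm:upper} and Proposition~\ref{prop:tv}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We have $\GAP(W_t)=V+\|\E W_t-W^*\|^2$ and $\wt W_t-W^*=(\E W_t-W^*)-\eta G(Y-\bar x)$. Expand the square and subtract.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Since $\JS\le\ln2$, we may assume that $\Lambda$ is smaller than a suitable absolute constant. All implied constants in this proof are absolute. Note that $s=O(\Lambda^{1/2})$ and $a=O(\Lambda)$.

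Fix $i$, the other units, a prior $\pi$ with mean $m$, and a true value $x$. Conditioning on whether $i\in\mathcal S$ gives
\[
Q_{x'}=(1-a)Q^0_{x'}+aQ^1_{x'}\qquad(x'\in\Ball).
\]
Here $Q^0_{x'}$ is the image of $\mathcal N_{x'}=\mathcal N(x',s^{-1}\mathrm{Id})$ under a kernel that does not depend on $x'$. We use only this structure, which is preserved by further processing.

\paragraph{The Gaussian Part}
Let $X,X'$ be independent with law $\pi$, so that $\E\|X-m\|^2\le1-\|m\|^2$. The likelihood ratio $l_{x'}=d\mathcal N_{x'}/d\mathcal N_m$ is
\[
l_{x'}(y)=\exp\big(s\ip{x'-m}{y-m}-s\|x'-m\|^2/2\big).
\]
Jensen's inequality gives $l_\pi\ge e^{-s/2}$. Hence
\begin{align}
\chi^2_{x'}:=\chi^2(Q^0_{x'}\|Q^0_\pi)
&\le e^{s/2}\int(l_{x'}-l_\pi)^2\,d\mathcal N_m\notag\\
&=e^{s/2}\Big(e^{s\|x'-m\|^2}-2\E e^{s\ip{x'-m}{X-m}}+\E e^{s\ip{X-m}{X'-m}}\Big)\notag\\
&=s\|x'-m\|^2+O(s^2).\label{eq:chi}
\end{align}
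The last step uses $\E X=m$ and the fact that all the inner products have absolute value at most $4$.

Under $\mathcal N_x$, the variable $\ln l_x$ is Gaussian with mean at most $2s$ and variance at most $4s$. For small $s$ it follows that
\[
\mathcal N_x(l_x>2l_\pi)\le\mathcal N_x(\ln l_x>\ln2-s/2)\le e^{-1/(32s)}=O(s^3).
\]

\paragraph{Truncating the Likelihood Ratio}
Put $\ell=\min\{q_x/q_\pi,2\}$ and $\mu=\int(q_x-2q_\pi)_+$. Convexity and data processing for the function $(y-2)_+$ give
\begin{equation}\label{eq:mu}
\mu\le a+\mathcal N_x(l_x>2l_\pi)=a+O(s^3).
\end{equation}
Let $\phi(y)=(y-1)^2$ for $0\le y\le2$, and $\phi(y)=2y-3$ for $y\ge2$. This function is convex, and
\[
(\min\{y,2\}-1)^2\le\phi(y)\le\min\{(y-1)^2,\,1+2y\}.
\]
Joint convexity of the $\phi$-divergence therefore gives $\int(\ell-1)^2q_\pi\le\chi_x^2+3a$.

By \eqref{eq:ratio}, we can write $\wt F_x(x')/\pi(x')=h(x')+k(x')$, where $h(x')=\int\ell\,q_{x'}$ and $k\ge0$. We have $\E k(X)=\mu$ and $\E h(X)=1-\mu$. Also,
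\[
h(x')-(1-\mu)=(1-a)\int(\ell-1)(q^0_{x'}-q^0_\pi)+a\int(\ell-1)(q^1_{x'}-q^1_\pi).
\]
For the first integral use Cauchy--Schwarz and $(1-a)q^0_\pi\le q_\pi$. For the second use $|\ell-1|\le1$. This yields
\[
|h(x')-1|\le\sqrt{\chi^2_{x'}(\chi^2_x+3a)}+2a+\mu.
\]
By \eqref{eq:chi} and \eqref{eq:mu}, uniformly in $x'$,
\[
|h(x')-1|=O(\Lambda^{1/2}),\qquad
(h(x')-1)^2\le s^2\|x'-m\|^2\|x-m\|^2+O(\Lambda^{3/2}).
\]

\paragraph{Bounding the Divergence}
Using $f'\le\frac{\ln2}2$ and \eqref{eq:taylor}, we obtain
\[
\JS(\wt F_x\|\pi)\le\E f(h(X))+\frac{\ln2}2\mu
\le\frac{s^2}8(1-\|m\|^2)(1+\|m\|)^2+\frac{\ln2}2a+O(\Lambda^{3/2}).
\]
The maximum of $(1-y^2)(1+y)^2$ on $[0,1]$ is $27/16$, attained at $y=1/2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C$ from Lemma~\ref{lem:leak}. Since $a_*\le2\tau^2/\ln2\le3\tau$, we have $a\le1$. Also $\Lambda(s,a)\le\tau^2/(1+C\tau)$, so $\epsilon_p^2\le\Lambda(1+C\tau)\le\tau^2$.

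The output \eqref{eq:mech} has mean $\bar x$, and
\[
\E\|Y-\bar x\|^2=\frac{n^2s/d+a(1-a)\sum_i\|x_i\|^2}{(n^2s/d+na)^2}\le\frac1{n^2s/d+na}=(1+C\tau)\Phi.
\]
Now apply Lemma~\ref{lem:decomp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Orthogonality of conditional expectation gives
\[
\GAP(\E[\wt W_t\mid W_{t-1}])=\GAP(\wt W_t)-\E(\Var[\wt W_t\mid W_{t-1}]).
\]
Since the means agree and $0\le\|w\|^2\le C_3^2$ on both supports,
\[
\GAP(\wt W_t)-\GAP(W_t)=\int\|w\|^2\,d(\wt P_t-P_t)\le C_3^2\,\TV(P_t,\wt P_t).
\]
For equality at $\TV=\alpha$, take $W_t=0$. Let $\wt W_t$ equal each of two opposite vectors of norm $C_3$ with probability $\alpha/2$, and $0$ otherwise.
\end{proof}

\section{Analysis for Theorem~\ref{thm:lower}}\label{app:lower}

Consider the least-squares loss $\mathcal L(w,x)=\frac1{2\eta}\|w-W_{t-1}+\eta Gx\|^2$, whose gradient at $W_{t-1}$ is $Gx$. Let every record in unit $i$ equal $x_i$, and let the data of every other client also have mean $\bar x$. Then $W^*=\E W_t$, so
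\[
\epsilon_u=-V+\eta^2G^2\,\E\|Y-\bar x\|^2.
\]
Let $\mathcal X$ be the finite set of unit vectors $\{\pm d^{-1/2}\}^d\cup\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. For a mechanism with $\epsilon_p\le\tau$, it suffices to bound from below
\[
R=\max_{x_1,\dots,x_n\in\mathcal X}\E\|Y-\bar x\|^2.
\]
We may assume that $R$ is finite.

Fix $\beta\in(0,1/2)$ and put
\[
\rho=1-\beta,\qquad L=2/\beta,\qquad\lambda=\ln(1/\tau).
\]
In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$ with $\beta$ fixed. They are uniform in $n$, $d$, the mechanism, and the functions $u$ and $r$ below.

For $\theta\in[-1,1]^d$, let $P_\theta$ be the product law on $\{\pm1\}^d$ with mean $\theta$. Draw $\theta_1,\dots,\theta_d$ independently from the density
\[
\varphi(y)=\frac{15}{16\beta}\Big(1-\frac{y^2}{\beta^2}\Big)^2\quad(|y|\le\beta),
\qquad\text{for which}\quad\int\frac{(\varphi')^2}{\varphi}=\frac{10}{\beta^2}.
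\]
Given $\theta$, draw $X_1,\dots,X_n$ independently from $P_\theta$ and run the mechanism on $x_i=X_i/\sqrt d$. Write $z_i=X_i-\theta$.

We use Hoeffding's lemma in the following form. If $z$ has independent centered coordinates, each confined to an interval of length $2$, then for fixed $r$ and $y>0$,
\begin{equation}\label{eq:hoeffding}
\E e^{\ip rz}\le e^{\|r\|^2/2},\qquad
\Pr(\ip rz\ge y)\le e^{-y^2/(2\|r\|^2)}.
\end{equation}

\subsection{Accuracy Forces Correlation}

\begin{lem}\label{lem:force}
Let $\sigma=\sqrt R+n^{-1/2}$. There is a function $u$ of $(\theta,Y)$ with $\|u\|\le L$ and $\E\|u\|^2\le\rho^{-2}$ such that
\[
\sum_{i=1}^n\E\ip u{z_i}\ge\sqrt d\,\Big(\frac\rho\sigma-\frac4\beta\Big).
\]
\end{lem}
\begin{proof}
Let $v=\sqrt d\,Y-\theta$. Since $\E\|\frac1n\sum_iz_i\|^2\le d/n$, Minkowski's inequality gives $\E\|v\|^2\le d\sigma^2$. Let $\psi(y)$ be $y/\sigma$ clipped to $[-1/\beta,1/\beta]$, and set
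\[
u_j=\frac{\psi(v_j)}{(1-\theta_j^2)\sqrt d}.
\]
We have $1-\theta_j^2\ge\rho\ge1/2$ and $\sum_j\E\psi(v_j)^2\le d$. This gives both bounds on $u$.

The logarithmic derivative in $\theta_j$ of the joint density of $(\theta,X_1,\dots,X_n)$ is
\[
\frac{\sum_iz_{ij}}{1-\theta_j^2}+\frac{\varphi'(\theta_j)}{\varphi(\theta_j)}.
\]
The law of $Y$ given the $X_i$ does not depend on $\theta$, the function $\psi$ is Lipschitz, and $\varphi(\pm\beta)=0$. Integrating by parts in $\theta_j$ and summing over $j$ therefore gives
\[
\sqrt d\sum_i\E\ip u{z_i}=\sum_j\E\psi'(v_j)-\sum_j\E\Big[\psi(v_j)\frac{\varphi'(\theta_j)}{\varphi(\theta_j)}\Big].
\]
The first sum on the right is $\sigma^{-1}\sum_j\Pr(|v_j|<\sigma/\beta)$. By Markov's inequality it is at least $d(1-\beta^2)/\sigma\ge d\rho/\sigma$. By Cauchy--Schwarz the second sum is at most $\sqrt{10}\,d/\beta\le4d/\beta$.
\end{proof}

\subsection{The Privacy Budget of One Unit}

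Let $I$ be an independent uniform index in $[n]$, and let $\mathcal G=(I,\theta,(X_l)_{l\ne I})$. The next lemma extracts from an arbitrary mechanism two numbers that play the roles of $s$ and $a$.

\begin{lem}\label{lem:unit}
Let $r$ be a function of $(\mathcal G,Y)$ with $\|r\|\le L$. Put $T=\ip r{z_I}$ and $a=\Pr(T\ge\lambda)$. There is $s\ge0$ such that
\begin{align}
\Lambda(s,a)&\le(1+o(1))\tau^2,\label{eq:unit1}\\
\rho^2\,\E\min\{T,\lambda\}&\le\sqrt{s\,\E\|r\|^2}+o(\sqrt\tau).\label{eq:unit2}
\end{align}
\end{lem}
\begin{proof}
We generate $X_I$ in a different way. Given $\mathcal G$, draw $D\in\R^d$ with coordinates $D_j=\pm\rho(1-\theta_j^2)^{1/2}$, using independent fair signs. Then $|\theta_j\pm D_j|\le1$. Let $N=\lceil\tau^{-3}\rceil$ and $\nu=1/(4N)$. Draw independent candidates
\[
X^0\sim P_{\theta-D},\qquad X^1,\dots,X^N\sim P_{\theta+D},
\]
and write $\omega=(\mathcal G,D,X^0,\dots,X^N)$. Independently of $\omega$, draw $J$ with $\Pr(J=0)=3/4$ and $\Pr(J=k)=\nu$ for $k\in[N]$. Set $X_I=X^J$ and run the mechanism.

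The average of $P_{\theta\pm D}$ over $D$ is $P_\theta$. So, given any value of $J$, the triple $(\mathcal G,X_I,Y)$ has its original law.

Write $\E_+$ and $\Pr_+$ for conditioning on $J\ne0$. Define
\[
w_k=\Pr(J=k\mid\omega,Y),\qquad\bar w=1-w_0,\qquad b=\E_+w_J,\qquad\Delta=4\Var(\bar w),\qquad s=\frac{16}9\Delta.
\]
Since $\E\bar w=1/4$, we have $\E_+\bar w=4\E\bar w^2=1/4+\Delta$.

\paragraph{Applying the Privacy Constraint}
Fix $\omega$ and a true index $k\in[N]$. Definition~\ref{def:leak} applies to the prior given by the law of $J$. Merge the indices into the three cells $\{k\}$, $[N]\setminus\{k\}$ and $\{0\}$, and then average over $\omega$ and $k$. Data processing and convexity give
\[
\nu f\Big(\frac b\nu\Big)+\Big(\frac14-\nu\Big)f\Big(\frac{1/4+\Delta-b}{1/4-\nu}\Big)+\frac34f\Big(1-\frac43\Delta\Big)\le\tau^2.
\]
All three terms are nonnegative. By \eqref{eq:linear} and $\nu\le\tau^3$, the first is at least $\frac{\ln2}2b-o(\tau^2)$. Thus $b=O(\tau^2)$. The third term and \eqref{eq:taylor} give $\Delta=O(\tau)$. By \eqref{eq:taylor} again, the second and third terms are $\Delta^2/2+O(\tau^3)$ and $\Delta^2/6+O(\tau^3)$. Since $\frac23\Delta^2=\frac{27}{128}s^2$, we conclude that
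\begin{equation}\label{eq:sb}
\Lambda(s,b)\le(1+o(1))\tau^2.
\end{equation}

\paragraph{The Conditional Law of $D$}
Condition on $J\ne0$ and on $(\mathcal G,X_I,Y)$. The output carries no further information about $D$ once $(\mathcal G,X_I)$ is given. So the coordinates of $D$ remain independent, and Bayes' rule gives them the means
\[
\frac{\rho^2(1-\theta_j^2)X_{Ij}}{1+X_{Ij}\theta_j}=\rho^2z_{Ij}.
\]
Hence $U:=\ip rD=\rho^2T+\xi$, where $\xi$ is conditionally centered. By \eqref{eq:hoeffding},
\begin{equation}\label{eq:xi}
{\Pr}_+(\xi\ge y)\le e^{-y^2/(2L^2)}\qquad(y>0).
\end{equation}

\paragraph{Large Correlation Identifies the Candidate}
Put $\lambda'=(1-\rho^2)\lambda/2$ and $\zeta=e^{-\lambda'^2/(2L^2)}$. Then $\zeta$ tends to zero faster than every power of $\tau$. For $k\in[N]$, the event
\[
\mathcal E_k=\{\ip r{X^k-\theta-D}\ge\lambda'\}
\]
is determined by $(\omega,Y)$. Given $(\mathcal G,D)$ and $J\ne k$, the candidate $X^k$ is independent of $r$ and has mean $\theta+D$. Thus $\Pr(\mathcal E_k,\,J\ne k)\le\zeta$ by \eqref{eq:hoeffding}.

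When $J\ne0$ we have $\ip r{X^J-\theta-D}=(1-\rho^2)T-\xi$. So \eqref{eq:xi} gives $\Pr_+(\mathcal E_J)\ge a-\zeta$. Moreover,
\[
\E_+\big[(1-w_J)\one_{\mathcal E_J}\big]=4\sum_{k=1}^N\E\big[w_k(1-w_k)\one_{\mathcal E_k}\big]\le4\sum_{k=1}^N\Pr(\mathcal E_k,\,J\ne k)\le4N\zeta.
\]
Therefore $b\ge a-(4N+1)\zeta=a-o(\tau^2)$. Together with \eqref{eq:sb}, this proves \eqref{eq:unit1}.

\paragraph{Small Correlation Separates the Two Groups}
Let $g$ be $U$ clipped to $[-2\lambda,2\lambda]$. It is a function of $(\omega,Y)$. The law of $(\mathcal G,D,Y)$ given $J=0$ equals the law of $(\mathcal G,-D,Y)$ given $J\ne0$. Hence $\E[g\mid J=0]=-\E_+g$ and $\E g^2=\E_+g^2$. It follows that
\[
\Cov(g,\bar w)=\Cov(g,\one_{J\ne0})=\frac38\E_+g.
\]
Since $\Var(\bar w)=9s/64$, Cauchy--Schwarz gives
\begin{equation}\label{eq:g}
\E_+g\le\sqrt{s\,\E_+g^2}.
\end{equation}

For the left-hand side, note that $g\ge\min\{U,2\lambda\}\ge\rho^2\min\{T,\lambda\}+\min\{\xi,\lambda\}$. Since $\E_+\xi=0$, the tail bound \eqref{eq:xi} yields
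\[
\E_+g\ge\rho^2\,\E\min\{T,\lambda\}-\E_+(\xi-\lambda)_+=\rho^2\,\E\min\{T,\lambda\}-o(\sqrt\tau).
\]

For the right-hand side, let $Y'$ be the output when unit $I$ is replaced by the zero vector, and let $r'=r(\mathcal G,Y')$. Given $(\omega,J)$, Lemma~\ref{lem:tv} lets us couple the outputs so that $Y'\ne Y$ with probability at most $2\sqrt\tau$. Given $\mathcal G$, the vector $r'$ is independent of $D$, so $\E_+\ip{r'}D^2\le\E\|r'\|^2$. Thus
\[
\E_+g^2\le\E\|r'\|^2+8\lambda^2\sqrt\tau\le\E\|r\|^2+(2L^2+8\lambda^2)\sqrt\tau=\E\|r\|^2+o(1).
\]
Substituting both estimates into \eqref{eq:g} and using $s=O(\tau)$ proves \eqref{eq:unit2}.
\end{proof}

\subsection{Privacy Limits Correlation}

For $S\subseteq[n]$, let $\Pi_S$ be the orthogonal projection onto the span of $\{z_i:i\in S\}$. We first control this projection when $S$ is small but may depend on the data.

\begin{lem}\label{lem:select}
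Let $S\subseteq[n]$ be any random set with $\E|S|=na$, where $a=O(\tau^2)$. Then
\[
\Big(\E\Big\|\Pi_S\sum_{i=1}^nz_i\Big\|^2\Big)^{1/2}\le\sqrt{dna/\rho}+o(n\sqrt\tau).
\]
\end{lem}
\begin{proof}
Suppose that $\xi\in\R^k$ satisfies $\E e^{\ip y\xi}\le e^{m\|y\|^2/2}$ for all $y$, where $m\le n$. With an independent standard Gaussian vector $Z\in\R^k$,
\begin{equation}\label{eq:quad}
\E e^{\beta\|\xi\|^2/(2n)}=\E e^{\sqrt{\beta/n}\,\ip Z\xi}\le(1-\beta m/n)^{-k/2}\le e^{\beta km/(2n\rho)}.
\end{equation}
For a fixed set $S_0$, put $\xi_{S_0}=\sum_{i\in S_0}z_i$ and $\xi'_{S_0}=\Pi_{S_0}\sum_{i\notin S_0}z_i$. By \eqref{eq:hoeffding}, the bound \eqref{eq:quad} applies to $\xi_{S_0}$ given $\theta$, with $k=d$ and $m=|S_0|$. It applies to $\xi'_{S_0}$ given $\theta$ and $(z_i)_{i\in S_0}$, with $k\le|S_0|$ and $m=n$. So both
\[
M_{S_0}=\frac\beta{2n}\Big(\|\xi_{S_0}\|^2-\frac{d|S_0|}\rho\Big)
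\quad\text{and}\quad
M'_{S_0}=\frac\beta{2n}\Big(\|\xi'_{S_0}\|^2-\frac{n|S_0|}\rho\Big)
\]
satisfy $\E e^{M_{S_0}}\le1$ and $\E e^{M'_{S_0}}\le1$.

Let $\mathsf p$ be the probability mass function of $S$. By Jensen's inequality,
\[
e^{\E M_S-H(S)}\le\E\big[\mathsf p(S)e^{M_S}\big]\le\sum_{S_0}\mathsf p(S_0)\,\E e^{M_{S_0}}\le1.
\]
So $\E M_S\le H(S)$, and likewise $\E M'_S\le H(S)$. Subadditivity and concavity of entropy give $H(S)\le nH_2(a)=o(n\tau)$. Consequently,
\[
\E\|\xi_S\|^2\le dna/\rho+o(n^2\tau),\qquad
\E\|\xi'_S\|^2\le n^2a/\rho+o(n^2\tau)=o(n^2\tau).
\]
Since $\Pi_S\sum_iz_i=\xi_S+\xi'_S$, Minkowski's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:limit}
Every function $u$ of $(\theta,Y)$ with $\|u\|\le L$ satisfies
\[
\sum_{i=1}^n\E\ip u{z_i}\le\Big(\rho^{-2}\sqrt{\E\|u\|^2}+o(1)\Big)\sqrt{d/\Phi}.
\]
\end{lem}
\begin{proof}
Let $r$ be the Euclidean projection of $u$ onto the polyhedron
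\[
\mathcal C=\{y\in\R^d:\ip y{z_l}\le\lambda\text{ for all }l\in[n]\}.
\]
Let $r_i$ be the projection when constraint $i$ is omitted. Then $r_i$ is a function of $(\theta,(X_l)_{l\ne i},Y)$. All these convex sets contain $0$, so $\|r_i\|\le L$ and
\begin{equation}\label{eq:pyth}
\|r\|^2+\|u-r\|^2\le\|u\|^2.
\end{equation}

Put $T_i=\ip{r_i}{z_i}$ and $S=\{i:T_i\ge\lambda\}$. If $i\notin S$, then $r_i\in\mathcal C$, so $r_i=r$ and constraint $i$ is slack at $r$. This has two consequences. First, $\ip r{z_i}\le\min\{T_i,\lambda\}$ for every $i$. Second, $u-r$ lies in the span of $\{z_i:i\in S\}$, because it is a nonnegative combination of the normals of the active constraints. Hence
\begin{equation}\label{eq:split}
\sum_i\ip u{z_i}\le\sum_i\min\{T_i,\lambda\}+\|u-r\|\,\Big\|\Pi_S\sum_iz_i\Big\|.
\end{equation}

Apply Lemma~\ref{lem:unit} to $r_I$. The resulting numbers satisfy $\E|S|=na$, $a=O(\tau^2)$ and $s=O(\tau)$. Since $r_I=r$ unless $I\in S$, we have $\E\|r_I\|^2\le\E\|r\|^2+L^2a$. Take expectations in \eqref{eq:split}, and use \eqref{eq:unit2} and Lemma~\ref{lem:select}:
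\begin{align*}
\sum_i\E\ip u{z_i}
&\le\rho^{-2}\sqrt{n^2s}\,\sqrt{\E\|r\|^2}+\sqrt{dna/\rho}\,\sqrt{\E\|u-r\|^2}+o(n\sqrt\tau)\\
&\le\rho^{-2}\sqrt{n^2s+dna}\,\sqrt{\E\|u\|^2}+o(n\sqrt\tau).
\end{align*}
The second line uses Cauchy--Schwarz and \eqref{eq:pyth}.

By \eqref{eq:unit1}, dividing $(s,a)$ by a factor $1+o(1)$ makes it feasible in \eqref{eq:program}. So $n^2s+dna\le(1+o(1))d/\Phi$. Finally, $n^2\tau\le dA\le d/\Phi$, which absorbs the error term.
\end{proof}

\subsection{Proof of Part (i)}

Lemmas~\ref{lem:force} and~\ref{lem:limit} give $1/\sigma\le(\rho^{-4}+o(1))\Phi^{-1/2}+8/\beta$. Equivalently,
\begin{equation}\label{eq:almost}
\sqrt{\frac R\Phi}\ge\frac1{\rho^{-4}+o(1)+8\sqrt\Phi/\beta}-\frac1{\sqrt{n\Phi}}.
\end{equation}
Choose $\beta$ so that $\rho^8>1-\gamma$, and let $n_0=\lceil d\tau^{-3/4}\rceil$.

Suppose first that $n\le n_0$. Then $1/(n\Phi)\le(A+B)/n=O(\tau^{1/4})$. By \eqref{eq:almost}, there is $\tau_1\in(0,1/4]$, depending only on $\gamma$, such that $R\ge(1-\gamma)\Phi$ whenever $\tau\le\tau_1$ and $\Phi\le\tau_1$. Set $\tau_0=\tau_1^2$.

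Now suppose that $n>n_0$ and $\tau\le\tau_0$. Fix the last $n-n_0$ units at $\mathbf e_1$, and output
\[
\frac{nY-(n-n_0)\mathbf e_1}{n_0}.
\]
This is an invertible function of $Y$, so it defines a mechanism for $n_0$ units with leakage at most $\tau$. Its error on $\mathcal X^{n_0}$ is at most $(n/n_0)^2R$. Since $d\tau/n_0\le\tau^{7/4}<0.37$, both $n_0$ and $n$ fall in the case $A\ge2B$. Hence
\[
(n/n_0)^2\,\Phi(n,d,\tau)=\Phi(n_0,d,\tau)\le\frac d{n_0^2\tau}\le\sqrt\tau\le\tau_1.
\]
The first case applies to the new mechanism and gives $R\ge(1-\gamma)\Phi(n,d,\tau)$. \qed

\subsection{Proof of Part (ii)}

We begin with Assouad's argument. Let $k=\min\{d,n\}$. Take $x_i=\pm\mathbf e_i$ with independent fair signs for $i\le k$, and $x_i=\mathbf e_1$ for $i>k$. Flipping sign $i$ moves coordinate $i$ of $\bar x$ by $2/n$. For any output, the two corresponding squared errors in that coordinate sum to at least $2/n^2$. By Lemma~\ref{lem:tv}, the two output laws overlap in mass at least $c_0$. Averaging over the signs and summing over $i\le k$ gives $R\ge c_0k/n^2$.

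Write $\Phi(\tau')$ for $\Phi(n,d,\tau')$. Since $\Phi\le\min\{1/A,1/B\}$, we obtain
\begin{equation}\label{eq:assouad}
R\ge c_0\,\tau'^2\,\Phi(\tau')\qquad\text{for every }\tau'\in(0,1].
\end{equation}

Let $\tau_0$ be the constant of part (i) for $\gamma=1/2$. If $\tau\ge\tau_0$, then \eqref{eq:assouad} gives $R\ge c_0\tau_0^2\Phi(\tau)$. If $\tau<\tau_0$, there are three cases.
\begin{itemize}
\item If $\Phi(\tau)\le\tau_0$, part (i) gives $R\ge\Phi(\tau)/2$.
\item If $\Phi(\tau_0)>\tau_0$, then \eqref{eq:assouad} with $\tau'=\tau_0$ gives $R\ge c_0\tau_0^3$.
\item Otherwise, by continuity, $\Phi(\tau')=\tau_0$ for some $\tau'\in[\tau,\tau_0]$. The mechanism also meets the budget $\tau'$, so part (i) gives $R\ge\tau_0/2$.
\end{itemize}
In every case $R\ge c_0\tau_0^3\min\{1,\Phi(\tau)\}$. \qed

\section{Analysis for Corollary~\ref{cor:free}}\label{app:free}

By \eqref{eq:program}, the squared budget at which $\Phi=1/(pn)$ is the minimum of $\Lambda(s,a)$ subject to $ns/d+a=p$ and $s,a\ge0$. With $y=ns/d$, this minimum is
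\[
\min_{0\le y\le p}\Big\{\frac{27}{128}\frac{d^2}{n^2}y^2+\frac{\ln2}2(p-y)\Big\}.
\]
The minimizer is $y=\min\{p,\,32n^2\ln2/(27d^2)\}$, and the value is $\tau_*^2$. In particular, $\tau_*^2\le p\ln2/2\to0$.

The map $(s,a)\mapsto(\kappa s,\kappa^2a)$ multiplies $\Lambda$ by $\kappa^2$. So $\Phi(\kappa\tau_*)$ lies between $1/(\kappa pn)$ and $1/(\kappa^2pn)$ for every $\kappa>0$. On the problems considered, $V=\eta^2G^2(1-p)/(pn)$.

Fix $\gamma\in(0,1)$. With the budget $(1+\gamma)\tau_*$, Theorem~\ref{thm:upper} gives a mechanism with
\[
\epsilon_u\le\frac{\eta^2G^2}{pn}\Big(-(1-p)+\frac{1+o(1)}{1+\gamma}\Big),
\]
which is eventually negative. With the budget $(1-\gamma)\tau_*$, both the budget and $\Phi$ tend to zero. So Theorem~\ref{thm:lower}(i) eventually gives, for every mechanism, a problem with
\[
\epsilon_u\ge\frac{\eta^2G^2}{pn}\Big(-1+\frac{1-\gamma/2}{1-\gamma}\Big)>0.
\]
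Since $\gamma$ is arbitrary, the corollary follows. \qed

\end{document}
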